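\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OP}{\mathrm{OP}}
\newcommand{\XP}{\mathrm{XP}}
\newcommand{\Aut}{\mathrm{Aut}}
\newcommand{\Iso}{\mathrm{Iso}}
\newcommand{\BC}{\mathrm{BC}}
\newcommand{\AM}{\mathrm{AM}}
\newcommand{\GM}{\mathrm{GM}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Robust Tie-Breaking and Its Limits in Zero-Shot Coordination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents that are trained separately for a cooperative task often fail when they
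are put together. Treutlein et al.\ (2021) formalized this difficulty as the
\emph{label-free coordination (LFC) problem} and proved that \emph{other-play
with tie-breaking} solves it optimally. Their theorem requires exact
optimization, and their random tie-breaking function is justified only under two
assumptions on the environment. We remove both assumptions and determine the
cost of inexact optimization. We introduce \emph{other-play with a tie-breaking
bonus}, which adds a shared random term to the training objective. If every
party maximizes this objective to within $\delta$, using any optimizer, the
expected loss in the LFC game is $O(\sqrt{d\delta})$ for a fixed number of
agents. Here, $d$ is the number of local histories up to symmetry. We prove a
matching lower bound for two agents. It applies to every method that accesses
rewards only through $\delta$-accurate optimization, regardless of the number of
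training runs. Without shared randomness, such methods suffer a constant loss
for every $\delta>0$.
\end{abstract}

\section{Introduction}

In cooperative multi-agent reinforcement learning, \emph{self-play} training
produces teams whose members rely on common conventions. A second training run
can arrive at different conventions, so a team assembled from several runs may
perform badly in \emph{cross-play (XP)}. For instance, two robots can carry a
table with either one walking in front, but each needs to know which arrangement
the other has learned. \emph{Zero-shot coordination (ZSC)} asks for training
methods that avoid such failures \citep{hu2020}.

\citet{treutlein2021} made this task precise as the \emph{label-free
coordination (LFC) problem}. Several \emph{principals} each receive a randomly
relabeled copy of an environment, and each trains one member of the team. The
main theorem of that paper, Theorem~8, concerns \emph{other-play (OP) with
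tie-breaking}: among the maximizers of the OP objective of \citet{hu2020},
choose one that maximizes a shared tie-breaking function. The theorem states
that this algorithm is optimal in the LFC problem and forms a Nash equilibrium
among the principals.

This result has two limitations. Its random tie-breaking function is justified
only if there are finitely many optimal policies up to equivalence and
inequivalent policies induce different distributions over histories. More
importantly, it says nothing when the principals optimize approximately. A
policy that falls short of the optimum by an arbitrarily small amount may follow
an entirely different convention.

Our first contribution is an inequality that bounds the loss in XP by the
\emph{squared} Hellinger distance between the distributions of local histories
seen in training. It implies that the original random tie-breaking function is
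optimal in every environment, even if the principals resolve the remaining ties
differently (Section~\ref{sec:analysis}). This settles the case of infinitely
many optimal policies, which \citet{treutlein2021} left open.

Second, we extend the optimality theorem to approximate optimization
(Section~\ref{sec:bonus}). Each principal performs one training run on the OP
objective plus a shared random bonus. With $N$ agents, returns in $[0,1]$, and
optimization error $\delta$, the expected loss is at most $21N^2\sqrt{d\delta}$,
where $d$ counts local histories up to symmetry. This holds even if an adversary
who knows the bonus selects every principal's approximate maximizer.

Third, we show that the rate $\sqrt{d\delta}$ is optimal among methods that rely
on an approximate optimizer for their information about rewards, and that such
methods need shared randomness (Section~\ref{sec:lower}).

The main text states the results and explains the arguments. Complete proofs are
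in Appendices~\ref{app:plans}--\ref{app:lower}.

\section{Related work}

\paragraph{Zero-shot coordination}
The closest work is that of \citet{treutlein2021}, whose setting we adopt. Later
methods build symmetries into the policy network \citep{muglich2022} or learn
them \citep{muglich2025}. Symmetries alone do not remove ties between
incompatible policies. Off-belief learning \citep{hu2021} obtains a unique
policy by restricting how actions are interpreted, and does not aim at the
optimal LFC value. \citet{forkel2025} prove that strong entropy regularization
makes the policy gradient flow converge to one equivariant policy. They also
give environments in which the optimal equivariant policy cannot be found in
this way. \citet{wolski2026} study empirically how ZSC algorithms respond to
differences between implementations. We are not aware of an earlier bound on the
LFC loss in terms of optimization error. Our equilibrium statements use the
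argument of \citet{emmons2022} that optimal symmetric profiles are Nash
equilibria.

\paragraph{Random perturbations and stability}
Random weights are a classical way to make an optimum unique
\citep{mulmuley1987}. \citet{block2024} use the stability of objectives
perturbed by a Gaussian process, and \citet{ota2026} proves sharp second-moment
bounds for the diameter of the set of near-maximizers. The Gaussian half of our
Lemma~\ref{lem:isolation} is a bound of this form, and we do not claim it as
new. Shared randomness is also central to replicable learning
\citep{impagliazzo2022,karbasi2023}, where runs differ in their samples.
\citet{yoshida2026} derive sensitivity lower bounds for approximation algorithms
from locally testable codes. We use such codes for a similar purpose, inside a
standard constraint-versus-variable game \citep{fortnow1994}.

\paragraph{Hellinger distance}
Our XP inequality builds on the product structure behind the cut-and-paste lemma
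of communication complexity \citep{baryossef2004}. It also adapts the
subadditivity argument of \citet{daskalakis2017} for Bayesian networks.

\section{Background}

\paragraph{Dec-POMDPs}
A Dec-POMDP $D$ has agents $1,\dots,N$, where $N\ge2$, and finite sets of
states, actions, and observations. Its \emph{dynamics} consist of these sets, an
initial state distribution, transition and observation kernels, and a horizon
$T$. It also has a common reward function. At each time $t=0,\dots,T$, agent $i$
draws an action from its local policy $\pi_i(\cdot\mid\tau_{i,t})$, where
$\tau_{i,t}=(a_{i,0},o_{i,1},\dots,a_{i,t-1},o_{i,t})$. We write $\Pi$ for the
set of joint policies, $H$ for the history of the whole episode, and
$H_i=(\tau_{i,T},a_{i,T})$ for the \emph{local history} of agent $i$. We scale
rewards so that the return $R(\tau)$ of every possible history $\tau$ lies in
$[0,1]$. The expected return is $J(\pi)$.

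An isomorphism $f\in\Iso(D,E)$ renames the agents, the states, and each agent's
actions and observations so as to turn $D$ into $E$. It carries a policy $\pi$
to a policy $f^*\pi$. The automorphism group is $G=\Aut(D)=\Iso(D,D)$. Note that
automorphisms may permute the agents.

\paragraph{The LFC game and problem}
Let $\mathcal D$ be the finite set of Dec-POMDPs that are isomorphic to $D$ and
whose underlying sets have the form $\{1,\dots,k\}$. A learning algorithm
$\sigma$ assigns to each $E\in\mathcal D$ a distribution over joint policies for
$E$. In the \emph{LFC game}, each principal $i$ independently receives a
uniformly random $D_i\in\mathcal D$ and draws a policy from $\sigma_i(D_i)$. A
uniformly random element of $\Iso(D_i,D)$ carries this policy to $D$, and agent
$i$ follows the $i$th component of the result. The common payoff
$U(\sigma_1,\dots,\sigma_N)$ is the expected return. The \emph{LFC problem} is
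to maximize $U(\sigma,\dots,\sigma)$.

\paragraph{Other-play and tie-breaking}
For independent, uniformly random $g_1,\dots,g_N\in G$, let
\[
\XP(\pi^1,\dots,\pi^N):=\E\,J\big((g_1^*\pi^1)_1,\dots,(g_N^*\pi^N)_N\big).
\]
The OP objective is $J_\OP(\pi):=\XP(\pi,\dots,\pi)$, and $\Prob^\OP_\pi$
denotes the corresponding distribution over histories. Let
$V^*:=\max_{\pi}J_\OP(\pi)$. No algorithm achieves more than $V^*$ in the LFC
problem, so we call $V^*-U$ the \emph{loss} of a profile.

OP with tie-breaking outputs a maximizer of a function $\chi(D,\cdot)$ among the
maximizers of $J_\OP$. \citet[Appendix~F.3]{treutlein2021} construct a random
function $\chi^\#$ by assigning independent atomless hash values to pairs of a
relabeled problem and a history in normal form, and averaging them under
$\Prob^\OP_\pi$. We use only the following properties, which they establish
without their two assumptions.
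\begin{itemize}
\item[(H1)] $\chi^\#(E,f^*\pi)=\chi^\#(D,\pi)$ for all $f\in\Iso(D,E)$.
\item[(H2)] $\chi^\#(D,\pi)=\sum_j\xi_j\,\Prob^\OP_\pi(H\in j)$, where $j$
ranges over the $G$-orbits of histories and the $\xi_j$ are independent atomless
random variables.
\end{itemize}

\section{Analysis of OP with tie-breaking}
\label{sec:analysis}

\subsection{Similar local histories imply compatibility}

Let $\mathcal L_i$ be the set of local histories of agent $i$, and let
$\mathcal L$ be the disjoint union of these sets. The group $G$ partitions
$\mathcal L$ into orbits $\Omega_1,\dots,\Omega_d$. This defines the number $d$
used throughout the paper. We summarize a policy by the probability vector
$\phi(\pi)\in\R^d$ with entries
\[
\phi_k(\pi):=\frac1N\sum_{i=1}^N\Prob^\OP_\pi(H_i\in\Omega_k).
\]
Square roots of vectors are taken entrywise, and $\|\cdot\|$ is the Euclidean
norm.

\begin{prop}\label{prop:xp}
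Suppose that $\pi^1,\dots,\pi^N\in\Pi$ satisfy $J_\OP(\pi^j)\ge V^*-\alpha$ and
$\|\sqrt{\phi(\pi^j)}-\sqrt{\phi(\pi^k)}\|^2\le\beta$ for all $j,k$. Then
\[
\XP(\pi^1,\dots,\pi^N)\ge V^*-N\alpha-N^3\beta.
\]
\end{prop}

A total variation argument would lose a term of order $\sqrt\beta$. To obtain
$\beta$, we average over several ways of assigning the $N$ policies to the
agents, so that the first-order terms cancel. Each assignment that we use either
has the XP value we want to bound or has value at most $V^*$. The bound does not
depend on the horizon.

\subsection{Random tie-breaking is optimal in every Dec-POMDP}

By Proposition~\ref{prop:xp}, a tie-breaking function does not have to separate
all inequivalent policies. It suffices that its maximizers share one
distribution over histories. A random linear function achieves this on any
compact set of distributions.

\begin{thm}\label{thm:exact}
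Let $D$ be any Dec-POMDP. Almost surely, $\chi^\#$ attains its maximum over the
OP-optimal policies of each $E\in\mathcal D$, and every profile of algorithms
that output such maximizers has payoff at least $V^*$. In particular, each such
algorithm is optimal in the LFC problem, and its use by all principals is a Nash
equilibrium.
\end{thm}

The finiteness assumption can indeed fail. Each environment in
Appendix~\ref{app:lower} has a continuum of inequivalent optimal policies, since
its first actions are distinguishable but do not affect the return.

\section{OP with a tie-breaking bonus}
\label{sec:bonus}

An approximate optimizer cannot tell an exact tie from a near tie. We therefore
add the tie-breaking term to the objective, with a weight that is large compared
with the optimization error.

The principals need a common numbering of the orbits. Let $D^\circ$ be the
lexicographically first element of $\mathcal D$, comparing dynamics before
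rewards. Each principal can determine $D^\circ$ from its own copy. Two
isomorphisms from that copy to $D^\circ$ differ by an automorphism, so they
match the orbits in the same way. We number the orbits of $D^\circ$ by their
first elements, and we identify $D$ with $D^\circ$ through one fixed
isomorphism.

For a shared vector $u\in\R^d$, consider the objectives
\begin{align}
F_u(\pi)&:=J_\OP(\pi)+\ip{u}{\sqrt{\phi(\pi)}},\label{eq:sqrt}\\
F_u(\pi)&:=J_\OP(\pi)+\ip{u}{\phi(\pi)}.\label{eq:lin}
\end{align}
Objective~\eqref{eq:lin} is OP with one extra reward at the end of the episode,
namely the average over agents of the entry of $u$ for the agent's local
history. Objective~\eqref{eq:sqrt} is not an expected return, but it yields a
slightly better bound.

\begin{defn}[OP with a tie-breaking bonus]
Fix one of the two objectives, a nonempty compact class $\Pi'\subseteq\Pi$, and
$\delta\in(0,1]$. The set of \emph{$\delta$-maximizers} is
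\[
S(u):=\{\pi\in\Pi' : F_u(\pi)\ge\max\nolimits_{\Pi'}F_u-\delta\}.
\]
A learning algorithm is \emph{$\delta$-accurate} if, on each $E\in\mathcal D$,
it outputs only policies $f^*\pi$ with $\pi\in S(u)$ and $f\in\Iso(D^\circ,E)$.
The \emph{worst-case loss} is
\[
\varepsilon(u):=V^*-\inf\{U(\sigma_1,\dots,\sigma_N):
\text{every $\sigma_i$ is $\delta$-accurate}\}.
\]
\end{defn}

The infimum is taken after $u$ is drawn, and the algorithms may differ between
principals. To describe a policy class, we use its approximation error and its
Gaussian width,
\[
\gamma:=V^*-\max_{\pi\in\Pi'}J_\OP(\pi),\qquad
w:=\E_{\xi\sim\mathcal N(0,I_d)}\max_{\pi\in\Pi'}\ip{\xi}{\sqrt{\phi(\pi)}}.
\]
Since $\sqrt{\phi(\pi)}$ is a unit vector, $w\le\sqrt d$, and
$w\le\sqrt{2\log|\Pi'|}$ if $\Pi'$ is finite. The following is our main result.

\begin{thm}\label{thm:robust}
Let $D$ be any Dec-POMDP and let $\delta\in(0,1]$.
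\begin{enumerate}
\item[(a)] For objective~\eqref{eq:sqrt} with $u\sim\mathcal N(0,\eta^2I_d)$ and
$\eta=10N\sqrt\delta$,
\[
\E\,\varepsilon(u)\le N(\gamma+\delta)+20N^2w\sqrt\delta.
\]
In particular, $\E\,\varepsilon(u)\le21N^2\sqrt{d\delta}$ if $\Pi'=\Pi$.
\item[(b)] For objective~\eqref{eq:lin} with $\Pi'=\Pi$, $u$ uniform on
$[0,\eta]^d$, and $\eta=8N\sqrt{d\delta\log(3/\delta)}$,
\[
\E\,\varepsilon(u)\le17N^2\sqrt{d\delta\log(3/\delta)}.
\]
\item[(c)] For either objective and every $u$, if all principals use the same
$\delta$-accurate algorithm, then no principal can gain more than
$2\sqrt{\varepsilon(u)}$ by switching to any other learning algorithm.
\end{enumerate}
\end{thm}

The proof balances two effects. In case (a), the bonus lowers the OP value by at
most $\eta w$ in expectation. It also confines the vectors $\sqrt{\phi(\pi)}$,
$\pi\in S(u)$, to a set of expected squared diameter $O(\delta w/\eta)$.
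Proposition~\ref{prop:xp} turns these two estimates into a bound on the loss.

The number $d$ is typically exponential in the horizon, but $w$ can be much
smaller than $\sqrt d$. For policies described by $p$ bits, such as networks
with finite-precision weights, part (a) bounds the expected loss by
$N\gamma+O(N^2\sqrt{p\delta})$, whatever the size of the environment.

\section{The square-root rate is optimal}
\label{sec:lower}

A lower bound has to limit access to the rewards, since a principal with the
reward table and unlimited computation can optimize exactly. We let the
principals do anything except read the rewards directly.

\begin{defn}[Solver-based method]
A \emph{$\delta$-solver} takes a nonempty compact class $\Pi'\subseteq\Pi$ and a
continuous function $b\colon\Pi'\to\R$, and returns a $\delta$-maximizer of
$J_\OP+b$ on $\Pi'$. It may be randomized and may keep a state between calls. A
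\emph{solver-based method} receives $\delta$, the dynamics and automorphism
group of $D^\circ$, and a random seed shared by all principals. It may use
private randomness, makes any finite number of adaptive calls to a
$\delta$-solver, and outputs any joint policy. Each principal runs the method
with an independent copy of the solver.
\end{defn}

We assume that methods are measurable, so that payoffs are defined. The methods
of Theorem~\ref{thm:robust} are solver-based and make one call. The definition
also covers training many policies and selecting one with a tie-breaking
function that does not depend on the rewards.

\begin{thm}\label{thm:lower}
There is a constant $c_0>0$ such that the following holds for infinitely many
$d$, every $\delta\in(0,1]$, and every solver-based method.
\begin{enumerate}
\item[(a)] There are a two-agent, two-round Dec-POMDP with $d$ orbits of local
histories and a $\delta$-solver for which the expected loss is at least
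$c_0\min\{1,\sqrt{d\delta}\}$.
\item[(b)] If some value of the seed has probability $p_0$, there are such a
Dec-POMDP and a $\delta$-solver for which the expected loss is at least
$c_0p_0$.
\end{enumerate}
In both parts, the principals use the same solver, and it is not given the seed.
\end{thm}

Thus, for two agents and small $\varepsilon$, accuracy
$\delta=\Theta(\varepsilon^2/d)$ is necessary and sufficient for a solver-based
method to guarantee expected loss $\varepsilon$.

In the hard environments, every good policy is close to a word of an
error-correcting code, and different codewords are incompatible. Small rewards
attached to the $n=\Theta(d)$ positions of the code determine which word is
best. A $\delta$-solver can misjudge one of these rewards by about $\delta n$. A
method must then either disregard the small rewards or risk that this error
changes its whole convention.

\section{Open issues}

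\citet{treutlein2021} argue that ZSC should ultimately allow principals to share
only high-level ideas. Our guarantee lets them use unrelated optimizers, but
they still share an objective containing an arbitrary random vector.
Theorem~\ref{thm:lower}(b) shows that solver-based methods cannot avoid this:
expected loss $\varepsilon$ requires at least $\log_2(1/\varepsilon)-O(1)$
shared random bits.

Like $\chi^\#$, our bonus is computed from a model of the environment, and we
make no claim about the time needed to find $D^\circ$. The simpler function used
in the experiments of \citet{treutlein2021}, which hashes only normal forms of
histories, is not sufficient in general. Consider the one-round game with reward
matrix
\[
\begin{pmatrix}1&0&0\\0&1&1/2\\0&1/2&0\end{pmatrix}.
\]
Its only nontrivial automorphism exchanges the agents. Jointly playing the first
action and jointly playing the second are both OP-optimal, and their histories
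agree once action labels are removed. An algorithm that picks one of them at
random maximizes such a hash, but its payoff is $1/2$.

\section{Conclusion and future work}

We showed that random tie-breaking makes OP optimal in every Dec-POMDP, and that
a tie-breaking bonus preserves this guarantee under approximate optimization,
with a loss of order $\sqrt{d\delta}$ that solver-based methods cannot improve.
We do not know the best dependence on the number of agents, or whether the
logarithm in Theorem~\ref{thm:robust}(b) is needed. It would also be useful to
have guarantees for optimizers that only find local maxima.

\begin{thebibliography}{99}
\small

\bibitem[Bar-Yossef et~al.(2004)]{baryossef2004}
Bar-Yossef, Z., Jayram, T.~S., Kumar, R., and Sivakumar, D.
An information statistics approach to data stream and communication complexity.
\emph{Journal of Computer and System Sciences}, 68(4), 2004.

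\bibitem[Block et~al.(2024)]{block2024}
Block, A., Bun, M., Desai, R., Shetty, A., and Wu, S.
Oracle-efficient differentially private learning with public data.
arXiv:2402.09483, 2024.

\bibitem[Daskalakis \& Pan(2017)]{daskalakis2017}
Daskalakis, C. and Pan, Q.
Square Hellinger subadditivity for Bayesian networks and its applications to
identity testing. In \emph{COLT}, 2017.

\bibitem[Dinur et~al.(2022)]{dinur2022}
Dinur, I., Evra, S., Livne, R., Lubotzky, A., and Mozes, S.
Locally testable codes with constant rate, distance, and locality.
In \emph{STOC}, 2022.

\bibitem[Emmons et~al.(2022)]{emmons2022}
Emmons, S., Oesterheld, C., Critch, A., Conitzer, V., and Russell, S.
For learning in symmetric teams, local optima are global Nash equilibria.
In \emph{ICML}, 2022.

\bibitem[Forkel et~al.(2025)]{forkel2025}
Forkel, J., Ruhdorfer, C., Beukman, M., Bulling, A., and Foerster, J.
High entropy leads to symmetry-equivariant policies in Dec-POMDPs.
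arXiv:2511.22581, 2025.

\bibitem[Fortnow et~al.(1994)]{fortnow1994}
Fortnow, L., Rompel, J., and Sipser, M.
On the power of multi-prover interactive protocols.
\emph{Theoretical Computer Science}, 134(2), 1994.

\bibitem[Hu et~al.(2020)]{hu2020}
Hu, H., Lerer, A., Peysakhovich, A., and Foerster, J.
``Other-play'' for zero-shot coordination. In \emph{ICML}, 2020.

\bibitem[Hu et~al.(2021)]{hu2021}
Hu, H., Lerer, A., Cui, B., Pineda, L., Brown, N., and Foerster, J.
Off-belief learning. In \emph{ICML}, 2021.

\bibitem[Impagliazzo et~al.(2022)]{impagliazzo2022}
Impagliazzo, R., Lei, R., Pitassi, T., and Sorrell, J.
Reproducibility in learning. In \emph{STOC}, 2022.

\bibitem[Karbasi et~al.(2023)]{karbasi2023}
Karbasi, A., Velegkas, G., Yang, L.~F., and Zhou, F.
Replicability in reinforcement learning. arXiv:2305.19562, 2023.

\bibitem[Kuhn(1953)]{kuhn1953}
Kuhn, H.~W. Extensive games and the problem of information.
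In \emph{Contributions to the Theory of Games II}, 1953.

\bibitem[Muglich et~al.(2022)]{muglich2022}
Muglich, D., Schroeder de Witt, C., van der Pol, E., Whiteson, S., and
Foerster, J. Equivariant networks for zero-shot coordination.
In \emph{NeurIPS}, 2022.

\bibitem[Muglich et~al.(2025)]{muglich2025}
Muglich, D., Forkel, J., van der Pol, E., and Foerster, J.
Expected return symmetries. In \emph{ICLR}, 2025.

\bibitem[Mulmuley et~al.(1987)]{mulmuley1987}
Mulmuley, K., Vazirani, U.~V., and Vazirani, V.~V.
Matching is as easy as matrix inversion. \emph{Combinatorica}, 7(1), 1987.

\bibitem[Ota(2026)]{ota2026}
Ota, H. Sharp bounds for near-maximizers of Gaussian processes.
arXiv:2611.16233, 2026.

\bibitem[Panteleev \& Kalachev(2022)]{panteleev2022}
Panteleev, P. and Kalachev, G.
Asymptotically good quantum and locally testable classical LDPC codes.
In \emph{STOC}, 2022. arXiv:2111.03654.

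\bibitem[Shisha \& Mond(1967)]{shisha1967}
Shisha, O. and Mond, B. Bounds on differences of means.
In \emph{Inequalities}. Academic Press, 1967.

\bibitem[Treutlein et~al.(2021)]{treutlein2021}
Treutlein, J., Dennis, M., Oesterheld, C., and Foerster, J.
A new formalism, method and open issues for zero-shot coordination.
In \emph{ICML}, 2021. arXiv:2106.06613.

\bibitem[von Stengel(1996)]{vonstengel1996}
von Stengel, B. Efficient computation of behavior strategies.
\emph{Games and Economic Behavior}, 14(2), 1996.

\bibitem[Wolski et~al.(2026)]{wolski2026}
Wolski, M., Hoernle, N., Forkel, J., and Foerster, J.
Is inter-seed cross-play enough? Evaluating the robustness of zero-shot
coordination algorithms to implementation details. arXiv:2608.03644, 2026.

\bibitem[Yoshida \& Zhang(2026)]{yoshida2026}
Yoshida, Y. and Zhang, Z. Sensitivity lower bounds via locally testable codes.
arXiv:2606.31657, 2026.

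\end{thebibliography}

\appendix
\section*{Appendix}

Appendix~\ref{app:plans} expresses the OP objective and the LFC payoff in
sequence form. Appendix~\ref{app:xp} proves Proposition~\ref{prop:xp} and
Theorem~\ref{thm:exact}. Appendices~\ref{app:robust} and~\ref{app:lower} prove
Theorems~\ref{thm:robust} and~\ref{thm:lower}, respectively.

\section{Characterization of payoffs through invariant plans}
\label{app:plans}

The \emph{plan} of a joint policy $\pi$ is the function
$x^\pi\colon\mathcal L\to[0,1]$ given by
\[
x^\pi(h):=\prod_{t=0}^T\pi_i(a_{i,t}\mid\tau_{i,t})
\qquad\text{for }h=(a_{i,0},o_{i,1},\dots,a_{i,T})\in\mathcal L_i.
\]
We write $x_i$ for the restriction of a plan $x$ to $\mathcal L_i$. Agents have
perfect recall, so the possible $x_i$ form a compact convex set
\citep{kuhn1953,vonstengel1996}. The set of plans is the product of these sets.
Let $h_i(\tau)$ be the local history of agent $i$ in $\tau$, and let $\nu(\tau)$
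be the product of the initial, transition, and observation probabilities along
$\tau$. A policy with plan $x$ has history distribution and expected return
\begin{equation}\label{eq:product}
P_x(\tau)=\nu(\tau)\prod_{i=1}^Nx(h_i(\tau)),\qquad
J(x)=\sum_\tau R(\tau)P_x(\tau).
\end{equation}
Both are linear in each $x_i$.

For $g\in G$, the plan of $g^*\pi$ is $gx^\pi$, where $(gx)(h):=x(g^{-1}h)$.
Automorphisms preserve $\nu$ and $R$, and $h_{gi}(g\tau)=gh_i(\tau)$. Hence
\begin{equation}\label{eq:invariance}
P_{gx}(g\tau)=P_x(\tau),\qquad J(gx)=J(x).
\end{equation}
A plan is \emph{invariant} if $gx=x$ for all $g\in G$. The plan
$\bar x^\pi:=|G|^{-1}\sum_ggx^\pi$ is invariant and does not change if $\pi$ is
replaced by $g^*\pi$. The next lemma restates the characterizations of
\citet[Appendix~D]{treutlein2021} in this notation.

\begin{lem}\label{lem:plans}
\begin{enumerate}
\item[(i)] We have $\Prob^\OP_\pi=P_{\bar x^\pi}$ and
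$\XP(\pi^1,\dots,\pi^N)=J(\bar x^{\pi^1}_1,\dots,\bar x^{\pi^N}_N)$.
\item[(ii)] $V^*$ is the maximum of $J$ over invariant plans.
\item[(iii)] Let $\pi^j$ be the output of principal $j$, carried to $D$ by any
isomorphism. Then $y^j:=\E\,\bar x^{\pi^j}$ is an invariant plan that depends
only on $\sigma_j$, and
\[
U(\sigma_1,\dots,\sigma_N)=\E\,\XP(\pi^1,\dots,\pi^N)=J(y^1_1,\dots,y^N_N).
\]
In particular, $U(\sigma,\dots,\sigma)\le V^*$ for every $\sigma$.
\end{enumerate}
\end{lem}

\begin{proof}
Part (i) follows from multilinearity and the independence of $g_1,\dots,g_N$.
It gives $J_\OP(\pi)=J(\bar x^\pi)$. Every invariant plan is $x^\pi$ for some
$\pi$, and then $\bar x^\pi=x^\pi$, which proves (ii). For (iii), a uniform
element of $\Iso(D_j,D)$ is the composition of any given isomorphism with a
uniform automorphism of $D$. This gives the first equality. The second follows
from (i), because the plans $\bar x^{\pi^j}$ are independent. If all algorithms
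are equal, then so are the $y^j$, and (ii) applies.
\end{proof}

We also need a quantitative form of the argument of \citet{emmons2022}.

\begin{lem}\label{lem:nash}
If $U(\sigma,\dots,\sigma)\ge V^*-\varepsilon$, then no principal gains more
than $2\sqrt\varepsilon$ by deviating.
\end{lem}

\begin{proof}
Suppose that principal $i$ gains $\Gamma\in(0,1]$ by switching to $\sigma'$. Let
$y$ and $y'$ be the invariant plans of $\sigma$ and $\sigma'$. Let $O$ be the
orbit of agent $i$, and let $k=|O|$. For $p\in[0,1]$, let $y(p)$ have components
$(1-p)y_j+py'_j$ for $j\in O$ and $y_j$ otherwise. This plan is invariant, so
$f(p):=J(y(p))\le V^*$.

By \eqref{eq:invariance}, replacing $y_j$ by $y'_j$ gains $\Gamma$ for each
$j\in O$. Thus $f'(0)=k\Gamma$. By multilinearity, $f''$ is a sum of $k(k-1)$
mixed second differences of $J$, each in $[-2,2]$. Therefore
$\varepsilon\ge f(p)-f(0)\ge k\Gamma p-k^2p^2$. Taking $p=\Gamma/(2k)$ gives
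$\varepsilon\ge\Gamma^2/4$.
\end{proof}

\section{Compatibility and exact tie-breaking}
\label{app:xp}

For plans $x,y$, let
$\mathsf h^2(x,y):=\sum_\tau\big(\sqrt{P_x(\tau)}-\sqrt{P_y(\tau)}\big)^2$. We
first bound this distance using local histories and then relate it to XP.

\subsection{From local histories to entire histories}

\begin{lem}\label{lem:local}
For all $\pi,\pi'\in\Pi$, we have
$\mathsf h^2(\bar x^\pi,\bar x^{\pi'})\le N\|\sqrt{\phi(\pi)}-\sqrt{\phi(\pi')}\|^2$.
\end{lem}

\begin{proof}
Choose joint policies $\mu,\mu'$ with plans $\bar x^\pi,\bar x^{\pi'}$, and let
$P,Q$ be their history distributions. For a function $Y$ of the history, let
$\BC(Y):=\sum_y\sqrt{P(Y=y)Q(Y=y)}$. By the Cauchy--Schwarz inequality, refining
$Y$ cannot increase $\BC(Y)$. Write $H_{i,t}:=(\tau_{i,t},a_{i,t})$, and let
$H_{i,-1}$ be constant.

Reveal the history in temporal order, with simultaneous actions revealed one at
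a time. Revealing a state or a joint observation leaves $\BC$ unchanged, since
its conditional distribution is the same under $P$ and $Q$. Now let $Z$ be the
prefix revealed just before $a_{i,t}$. It determines $\tau_{i,t}$. Put
\[
\kappa(\tau):=1-\sum_a\sqrt{\mu_i(a\mid\tau)\mu'_i(a\mid\tau)}\ge0.
\]
Grouping the values of $Z$ by $\tau_{i,t}$ and applying Cauchy--Schwarz gives
\begin{align*}
\BC(Z)-\BC(Z,a_{i,t})
&=\sum_z\sqrt{P(Z=z)Q(Z=z)}\;\kappa(\tau_{i,t}(z))\\
&\le\sum_\tau\sqrt{P(\tau_{i,t}=\tau)Q(\tau_{i,t}=\tau)}\;\kappa(\tau)\\
&=\BC(\tau_{i,t})-\BC(H_{i,t})
\le\BC(H_{i,t-1})-\BC(H_{i,t}).
\end{align*}
Summing over $i$ and $t$, both sides telescope, and
$1-\BC(H)\le\sum_i(1-\BC(H_i))$. After multiplication by $2$, this reads
\[
\mathsf h^2(\bar x^\pi,\bar x^{\pi'})\le
\sum_{i=1}^N\sum_{h\in\mathcal L_i}\big(\sqrt{P(H_i=h)}-\sqrt{Q(H_i=h)}\big)^2.
\]
By \eqref{eq:invariance}, $P(H_i=h)=N\phi_k(\pi)/|\Omega_k|$ for all
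$h\in\Omega_k\cap\mathcal L_i$, and similarly for $Q$. The right-hand side
therefore equals $N\|\sqrt{\phi(\pi)}-\sqrt{\phi(\pi')}\|^2$.
\end{proof}

\subsection{From entire histories to cross-play}

We use an inequality of \citet{shisha1967} and include its short proof. Let
$p_1,\dots,p_N\ge0$ have arithmetic mean $\AM$, geometric mean $\GM$, minimum
$m$, and maximum $M$. Then
\begin{equation}\label{eq:amgm}
\AM-\GM\le(\sqrt M-\sqrt m)^2\le\frac2N\sum_{j<k}(\sqrt{p_j}-\sqrt{p_k})^2.
\end{equation}
The first inequality is clear if $m=0$. Otherwise, averaging $p_j+mM/p_j\le m+M$
gives $\AM+mM/\GM\le m+M$, and we combine this with
$\GM+mM/\GM\ge2\sqrt{mM}$. For the second inequality, the right-hand side is
twice the sum of the squared deviations of the $\sqrt{p_j}$ from their mean, and
it suffices to keep the two extreme terms.

\begin{lem}\label{lem:cross}
Let $x^1,\dots,x^N$ be invariant plans with $J(x^j)\ge V^*-\alpha$ and
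$\mathsf h^2(x^j,x^k)\le\beta'$ for all $j,k$. Then
$J(x^1_1,\dots,x^N_N)\ge V^*-N\alpha-N(N-1)\beta'$.
\end{lem}

\begin{proof}
For a map $\psi\colon\{1,\dots,N\}\to\{1,\dots,N\}$, let $x[\psi]$ be the plan
with components $x_i^{\psi(i)}$. We want to bound $J(x[\mathrm{id}])$. Since the
$x^j$ are invariant, $g\,x[\psi]=x[\psi\circ g^{-1}]$ for $g\in G$. This has two
consequences.
\begin{enumerate}
\item[(i)] If $\psi$ is the agent permutation of an automorphism, then
$J(x[\psi])=J(x[\mathrm{id}])$.
\item[(ii)] If $\psi$ is constant on each orbit of agents, then $x[\psi]$ is
invariant, so $J(x[\psi])\le V^*$.
\end{enumerate}
Choose $\psi$ at random as follows. With probability $1/N$, it is the agent
permutation of a uniform element of $G$. Otherwise, it is constant on each orbit
$O$, with a value $j$ drawn with probability $(1-\one_{j\in O}/|O|)/(N-1)$.
These probabilities are nonnegative and sum to one. For $i\in O$ and every $j$,
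\[
\Prob(\psi(i)=j)=\frac1N\cdot\frac{\one_{j\in O}}{|O|}
+\frac{N-1}N\cdot\frac{1-\one_{j\in O}/|O|}{N-1}=\frac1N.
\]
By \eqref{eq:product} and the weighted inequality of arithmetic and geometric
means,
\[
\E_\psi P_{x[\psi]}(\tau)\ge\nu(\tau)\prod_{i}\prod_{j}x^j(h_i(\tau))^{1/N}
=\prod_{j}P_{x^j}(\tau)^{1/N}.
\]
Multiply by $R(\tau)\in[0,1]$, sum over $\tau$, and apply \eqref{eq:amgm} with
$p_j=P_{x^j}(\tau)$. This gives
\[
\E_\psi J(x[\psi])\ge\frac1N\sum_jJ(x^j)-\frac2N\sum_{j<k}\mathsf h^2(x^j,x^k)
\ge V^*-\alpha-(N-1)\beta'.
\]
By (i) and (ii), the left-hand side is at most
$\frac1NJ(x[\mathrm{id}])+\frac{N-1}NV^*$. Rearranging proves the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:xp}]
By Lemma~\ref{lem:local}, the plans $x^j=\bar x^{\pi^j}$ satisfy the assumptions
of Lemma~\ref{lem:cross} with $\beta'=N\beta$. The result follows from
Lemma~\ref{lem:plans}(i).
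\end{proof}

\subsection{Proof that random tie-breaking is optimal}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Let $v_j(\pi):=\Prob^\OP_\pi(H\in j)$, so that $\chi^\#(D,\pi)=\ip{\xi}{v(\pi)}$
by (H2). The OP-optimal policies form a compact set and $v$ is continuous. Hence
the maximum $m(\xi)$ of $\ip{\xi}{v(\pi)}$ over this set is attained.

Fix $j$ and all coordinates of $\xi$ except $\xi_j$. Then $m$ is a convex
function of $\xi_j$, and $v_j(\pi)$ is a subgradient for every maximizer $\pi$.
A convex function on $\R$ is differentiable outside a countable set. Since
$\xi_j$ is atomless and independent of the other coordinates, all maximizers
almost surely have the same value of $v_j$. There are finitely many $j$, so
almost surely they have the same vector $v$. The distribution $\Prob^\OP_\pi$ is
constant on orbits of histories, so $v(\pi)$ determines it, and hence determines
$\phi(\pi)$.

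By (H1) and the invariance of $J_\OP$, isomorphisms carry maximizers in
relabeled problems to maximizers in $D$, and conversely.
Proposition~\ref{prop:xp} with $\alpha=\beta=0$ and Lemma~\ref{lem:plans}(iii)
now show that the payoff is at least $V^*$. Optimality follows from
Lemma~\ref{lem:plans}(iii), and the equilibrium property follows from
Lemma~\ref{lem:nash} with $\varepsilon=0$.
\end{proof}

\section{Other-play with a tie-breaking bonus}
\label{app:robust}

\subsection{Near-maximizers of a perturbed objective}

Let $X$ be a nonempty compact metric space, and let $F\colon X\to\R$ and
$z\colon X\to\R^d$ be continuous. Put $F_u(x):=F(x)+\ip{u}{z(x)}$, and let
$S(u)$ be the set of $\delta$-maximizers of $F_u$. For a continuous function
$\lambda\colon X\times X\to[0,\infty)$, define
\[
\Lambda(u):=\max_{x,y\in S(u)}\lambda(x,y).
\]
By compactness, $\Lambda$ is upper semicontinuous and hence measurable. To bound
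its expectation, we construct a convex function with bounded gradient whose
curvature is large wherever $\Lambda$ is large. Below, $\Delta$ denotes the
Laplacian.

\begin{lem}\label{lem:potential}
Suppose that $\lambda$ is not identically zero. There is a convex Lipschitz
function $K\colon\R^d\to\R$ with the following property. For every $u$, there
are $x,y\in X$ with $\lambda(x,y)>0$, a number $p\in[0,1]$, and a smooth
function $K_{x,y}\le K$ with $K_{x,y}(u)=K(u)$, such that
\begin{gather*}
\lambda(x,y)\ge\Lambda(u)/e,\qquad
\nabla K_{x,y}(u)=(1+p)z(x)+(2-p)z(y),\\
\Delta K_{x,y}(u)\ge\frac{\Lambda(u)}{12e\delta}\cdot
\frac{\|z(x)-z(y)\|^2}{\lambda(x,y)}.
\end{gather*}
\end{lem}

\begin{proof}
For each pair with $\lambda(x,y)>0$, let
\[
K_{x,y}(u):=F_u(x)+F_u(y)
+3\delta\log\big(e^{F_u(x)/(3\delta)}+e^{F_u(y)/(3\delta)}\big)
+3\delta\log\lambda(x,y),
\]
and let $K$ be the supremum of these functions. Fix $u$ and put $m:=\max F_u$,
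$a:=e^{(F_u(x)-m)/(3\delta)}$, and $b:=e^{(F_u(y)-m)/(3\delta)}$. Then
$a,b\in(0,1]$ and
\[
e^{K_{x,y}(u)/(3\delta)}=e^{m/\delta}\,ab(a+b)\lambda(x,y).
\]
The right-hand side is continuous on all of $X\times X$, so the supremum is
finite and attained. With $p:=a/(a+b)$, differentiation gives the stated
gradient and
\[
\Delta K_{x,y}(u)=\frac{p(1-p)}{3\delta}\|z(x)-z(y)\|^2.
\]
The functions $K_{x,y}$ are convex and uniformly Lipschitz, so $K$ is convex and
Lipschitz.

Every pair in $S(u)$ has $a,b\ge e^{-1/3}$ and thus $ab(a+b)\ge2/e$. A pair
attaining $K(u)$ therefore satisfies $ab(a+b)\lambda(x,y)\ge2\Lambda(u)/e$.
Since $a,b\le1$, this pair has $\lambda(x,y)\ge\Lambda(u)/e$ and
\[
p(1-p)=\frac{ab}{(a+b)^2}\ge\frac{ab(a+b)}8
\ge\frac{\Lambda(u)}{4e\lambda(x,y)}.\qedhere
\]
\end{proof}

Part (a) of the next lemma is a near-maximizer bound of the kind proved with
sharp constants by \citet{ota2026}. We derive it here because the same
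construction gives part (b), in which the perturbation is linear in $z$ but
distances are measured between square roots.

\begin{lem}\label{lem:isolation}
\begin{enumerate}
\item[(a)] Let $u\sim\mathcal N(0,\eta^2I_d)$ and
$w:=\eta^{-1}\E\max_x\ip{u}{z(x)}$. Then
\[
\E\max_{x,y\in S(u)}\|z(x)-z(y)\|^2\le\frac{100\,\delta w}{\eta}.
\]
\item[(b)] Let $z$ take values in $[0,1]^d$, and let $u$ be uniform on
$[0,\eta]^d$ with $\eta\ge\delta$. Then
\[
\E\max_{x,y\in S(u)}\big\|\sqrt{z(x)}-\sqrt{z(y)}\big\|^2
\le\frac{68\,d\delta}{\eta}\log\frac{3\eta}{\delta}.
\]
\end{enumerate}
\end{lem}

\begin{proof}
(a) Take $\lambda(x,y)=\|z(x)-z(y)\|^2$. We may assume that it is not
identically zero. For a function $f$, let
\[
\Delta_sf(u):=s^{-2}\sum_{k=1}^d\big(f(u+se_k)+f(u-se_k)-2f(u)\big).
\]
By convexity, $\Delta_sK\ge0$. Since $K_{x,y}$ touches $K$ from below,
Lemma~\ref{lem:potential} gives
$\liminf_{s\to0}\Delta_sK(u)\ge\Lambda(u)/(12e\delta)$ for every $u$. Let
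$\varrho$ be the density of $u$. Fatou's lemma and integration by parts give
\[
\frac{\E\,\Lambda(u)}{12e\delta}
\le\liminf_{s\to0}\int K\,\Delta_s\varrho
=\int K\,\Delta\varrho
=\eta^{-2}\,\E\ip{u}{\nabla K(u)}.
\]
The limit and the integration by parts are justified because $K$ is Lipschitz
and $\varrho$ is Gaussian. Wherever $K$ is differentiable, its gradient is that
of the touching function, so $\ip{u}{\nabla K(u)}\le3\max_x\ip{u}{z(x)}$. Hence
$\E\,\Lambda(u)\le36e\,\delta w/\eta\le100\,\delta w/\eta$.

(b) Fix a coordinate $k$. Condition on the other coordinates of $u$ and absorb
their contribution into $F$. Apply Lemma~\ref{lem:potential} in dimension one,
with $t=u_k$, feature $z_k$, and
$\lambda(x,y)=(\sqrt{z_k(x)}-\sqrt{z_k(y)})^2$. If this $\lambda$ vanishes
identically, the coordinate contributes nothing.

The right derivative $K'$ is nondecreasing, so it is differentiable at almost
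every $t$. At such a point, the touching function satisfies $K'=K'_{x,y}$ and
$K''\ge K''_{x,y}$. The formula for the gradient gives $K'\le3$ and
\[
\Lambda/e\le\lambda(x,y)\le z_k(x)+z_k(y)\le K'\le2\big(z_k(x)+z_k(y)\big).
\]
It follows that
\[
K''\ge\frac{\Lambda}{12e\delta}\big(\sqrt{z_k(x)}+\sqrt{z_k(y)}\big)^2
\ge\frac{\Lambda K'}{24e\delta}.
\]
Thus $\Lambda\le e\delta/\eta$ where $K'\le\delta/\eta$, and
$\Lambda\le24e\delta K''/K'$ elsewhere. The function
$f:=\log\max\{K',\delta/\eta\}$ is nondecreasing, and we have shown that
$\Lambda\le e\delta/\eta+24e\delta f'$ almost everywhere. The integral of $f'$
is at most the total increase of $f$, which is at most $\log(3\eta/\delta)$.
Therefore
\[
\frac1\eta\int_0^\eta\Lambda(t)\,dt
\le\frac{e\delta}\eta+\frac{24e\delta}\eta\log\frac{3\eta}\delta
\le\frac{68\,\delta}\eta\log\frac{3\eta}\delta.
\]
Taking expectations over the other coordinates and summing over $k$ completes
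the proof.
\end{proof}

\subsection{Proof of the bounds on the loss}

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
By Lemma~\ref{lem:plans}(iii), $\varepsilon(u)$ equals $V^*$ minus the minimum
of $\XP$ over $S(u)^N$. It is therefore upper semicontinuous and lies in
$[0,1]$. Let
\[
\alpha(u):=V^*-\min_{\pi\in S(u)}J_\OP(\pi),\qquad
\beta(u):=\max_{\pi,\pi'\in S(u)}\big\|\sqrt{\phi(\pi)}-\sqrt{\phi(\pi')}\big\|^2.
\]
Proposition~\ref{prop:xp} gives $\varepsilon(u)\le N\alpha(u)+N^3\beta(u)$. We
apply Lemma~\ref{lem:isolation} with $X=\Pi'$ and $F=J_\OP$.

(a) Let $z=\sqrt\phi$, and fix a maximizer $\pi^0$ of $J_\OP$ on $\Pi'$. Every
$\pi\in S(u)$ has $F_u(\pi)\ge F_u(\pi^0)-\delta$, so
\[
\alpha(u)\le\gamma+\delta+\max_{\pi\in\Pi'}\ip{u}{z(\pi)}-\ip{u}{z(\pi^0)}.
\]
Hence $\E\,\alpha(u)\le\gamma+\delta+\eta w$. By Lemma~\ref{lem:isolation}(a),
\[
\E\,\varepsilon(u)\le N(\gamma+\delta)+N\eta w+\frac{100N^3\delta w}{\eta}
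=N(\gamma+\delta)+20N^2w\sqrt\delta.
\]
For $\Pi'=\Pi$, use $\gamma=0$, $w\le\sqrt d$, and $\delta\le\sqrt{d\delta}$.

(b) Let $r:=\sqrt{d\delta\log(3/\delta)}\ge\delta$, so that $\eta=8Nr$. If
$\eta>1$, the claimed bound exceeds $1$ and holds trivially. Otherwise, take
$z=\phi$. The bonus lies in $[0,\eta]$, so $\alpha(u)\le\delta+\eta$.
Lemma~\ref{lem:isolation}(b) gives $\E\,\beta(u)\le68r^2/\eta$. Since $N\ge2$,
\[
\E\,\varepsilon(u)\le N\delta+8N^2r+8.5N^2r\le17N^2r.
\]

(c) The profile has payoff at least $V^*-\varepsilon(u)$, so
Lemma~\ref{lem:nash} applies.
\end{proof}

\section{Lower bounds for solver-based methods}
\label{app:lower}

\subsection{A family of games from locally testable codes}

We use the following result, in the case of binary codes of rate $1/4$. Such
codes were obtained independently by \citet{dinur2022}. We write bits as $\pm1$
and denote Hamming distance by $\dist$.

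\begin{thm}[{\citealp[Theorem~1]{panteleev2022}}]
There are an integer $q\ge2$ and constants $\kappa,\rho\in(0,1]$ such that, for
infinitely many $n$, there is a binary linear code $C$ of length $n$ with the
following properties. It has dimension at least $n/4$ and minimum distance at
least $\rho n$. It is defined by $m\le qn$ parity checks, each involving between
$1$ and $q$ positions. Every word $W$ violates at least a fraction
$\kappa\,\dist(W,C)/n$ of the checks.
\end{thm}

Fix such a code. For $\theta\in[-1,1]^n$, we define a Dec-POMDP $D_\theta$ with
two agents and $T=1$. The action sets are $\{\pm1\}^q$ for agent 1 and
$\{\pm1\}$ for agent 2. The episode starts in a state $s_0$, where the reward is
zero and actions have no effect. The next state is of one of two kinds, each
with probability $1/2$.
\begin{itemize}
\item An \emph{equality state} is a uniformly random position $j$, which both
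agents observe. They \emph{pass} if the first bit of agent 1 equals the bit of
agent 2.
\item A \emph{check state} is a uniformly random check together with a uniformly
random position $j$ in it. Agent 1 observes only the check, and the initial bits
of its action assign values to the positions of the check. Agent 2 receives the
same observation as in the equality state $j$. They pass if the assignment
satisfies the check and agrees with the bit of agent 2 at $j$.
\end{itemize}
The reward at time 1 is $3/4$ if the agents pass and $1/4$ otherwise. In the
equality state $j$, we add $\theta_ja_2/4$, where $a_2$ is the bit of agent 2.
Returns thus lie in $[0,1]$.

Transitions out of states $s\ne s_0$ are never used, and we choose them to rule
out symmetries. From $s$, joint action $a$ leads to $s_0$ with probability
$p_{s,a}$ and otherwise stays at $s$, where the $p_{s,a}$ are distinct. The
observation in $s_0$ is fixed arbitrarily. A renaming that preserves the
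dynamics fixes $s_0$, and therefore every pair $(s,a)$. It fixes the agents,
whose action sets differ in size. It then fixes each observation, since each is
emitted deterministically by some state. Hence $G$ is trivial, and the dynamics
of $D_\theta^\circ$ and the isomorphism from $D_\theta$ to $D_\theta^\circ$ do
not depend on $\theta$. Moreover, $d=4^q(n+m)+4n=\Theta(n)$.

Let $\ell(\pi_1,\pi_2)$ be the probability of not passing. Let $y_j$ be the mean
of the bit that $\pi_2$ plays after observing $j$. Then the OP objective of
$D_\theta$ is
\begin{equation}\label{eq:value}
J_\theta(\pi_1,\pi_2)=\frac34-\frac{\ell(\pi_1,\pi_2)}2+\frac{\ip{\theta}{y}}{8n}.
\end{equation}
Let $c(\pi_2)\in C$ be a codeword closest to $y$ in $\|\cdot\|_1$, with ties
broken in a fixed order. Put
\[
B:=8+4q/\kappa,\qquad\zeta:=2\rho/(B+4),\qquad
M(\theta):=\max_{c\in C}\ip{\theta}{c}.
\]

\begin{lem}\label{lem:code}
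For all local policies $\pi_1,\pi_2,\pi_2'$, the following hold.
\begin{enumerate}
\item[(i)] If $c(\pi_2)\ne c(\pi_2')$, then
$\ell(\pi_1,\pi_2)+\ell(\pi_1,\pi_2')\ge\zeta$.
\item[(ii)] If $\|\theta\|_\infty\le2/B$, then in $D_\theta$,
\[
V^*-J_\theta(\pi_1,\pi_2)\ge\frac{\ell(\pi_1,\pi_2)}4
+\frac{M(\theta)-\ip{\theta}{c(\pi_2)}}{8n}.
\]
\end{enumerate}
\end{lem}

\begin{proof}
Write $\ell=\ell(\pi_1,\pi_2)$. Given the state at time 1, the two actions are
independent. We may therefore suppose that agent 2 privately draws a word $W$
with independent bits of means $y_j$ and answers $W_j$.

Let $v_j$ be the mean of the first bit of agent 1 in the equality state $j$.
These states give $\sum_j(1-v_jy_j)\le4n\ell$. We have $1-v_jy_j\ge|v_j-y_j|$
and $1-v_jy_j\ge(1-y_j^2)/2$. Since $\E|W_j-y_j|=1-y_j^2$, it follows that
\begin{equation}\label{eq:equality}
\|v-y\|_1\le4n\ell,\qquad\E\|W-y\|_1\le8n\ell.
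\end{equation}
If $W$ violates the chosen check, the agents fail with probability at least
$1/q$, whatever agent 1 plays. Hence $\ell\ge\kappa\,\E\,\dist(W,C)/(2qn)$, and
\begin{equation}\label{eq:decode}
\|y-c(\pi_2)\|_1\le\E\|y-W\|_1+2\,\E\,\dist(W,C)\le Bn\ell.
\end{equation}

By \eqref{eq:equality} and \eqref{eq:decode}, $\|v-c(\pi_2)\|_1\le(B+4)n\ell$.
The corresponding bound holds for $\pi_2'$, with the same $v$. Distinct
codewords are at least $2\rho n$ apart in $\|\cdot\|_1$, which proves (i).

If both agents answer according to one codeword, they always pass. Thus
$V^*\ge3/4+M(\theta)/(8n)$. By \eqref{eq:decode},
$\ip{\theta}{y}\le\ip{\theta}{c(\pi_2)}+2n\ell$. Inserting this in
\eqref{eq:value} proves (ii).
\end{proof}

\subsection{Proof of the lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $0<s\le\delta n$, and let $k\ge1$ be an integer such that $A:=ks\le2/B$. We
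choose these parameters at the end. Consider the grid
$\Theta:=\{-ks,\dots,-s,0,s,\dots,ks\}^n$.

For $\theta\in\Theta$ and a position $j$, define a solver for $D_\theta$ as
follows. Before its first call, it draws $\theta'$ uniformly from
$\{\theta,\theta+se_j\}\subseteq[-1,1]^n$. It answers each call $(\Pi',b)$ with
the lexicographically first exact maximizer of $J_{\theta'}+b$ on $\Pi'$. By
\eqref{eq:value}, $|J_{\theta'}-J_\theta|\le s/(8n)\le\delta/8$. Hence this is a
$\delta$-solver.

Fix the shared seed. The distribution of the method's output then depends only
on $\theta'$, because its other inputs are the same for all $\theta$. By
convexity of the set of plans, there are local policies $\pi_1(\theta')$ and
$\pi_2(\theta')$ whose plans are the expected plans of the output. Abbreviate
$c(\theta'):=c(\pi_2(\theta'))$. The principals act independently given the
seed, so their payoff is the average of
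$J_\theta(\pi_1(\theta^1),\pi_2(\theta^2))$ over the four pairs
$\theta^1,\theta^2\in\{\theta,\theta+se_j\}$. Apply Lemma~\ref{lem:code}(ii) to
each pair and Lemma~\ref{lem:code}(i) to each value of $\theta^1$. The loss
$L(\theta,j)$ then satisfies
\begin{equation}\label{eq:loss}
L(\theta,j)\ge\frac\zeta8\,\one_{c(\theta)\ne c(\theta+se_j)}
+\frac{M(\theta)-\ip{\theta}{c(\theta)}}{16n},
\end{equation}
and both terms are nonnegative.

Now draw $\theta$ and $j$ independently and uniformly. Let
$p_j:=\Prob_\theta(c(\theta)\ne c(\theta+se_j))$ and $p:=\frac1n\sum_jp_j$. We
bound the two expectations in the second term of \eqref{eq:loss}.

Since $C$ has dimension at least $n/4$, there is a set $I$ of at least $n/4$
positions on which every sign pattern extends to a codeword. Choose such a
codeword to match the signs of $\theta$ on $I$, as a function of $\theta_I$
only. The positions outside $I$ contribute zero to its expected inner product
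with $\theta$. As $\E|\theta_1|=sk(k+1)/(2k+1)\ge A/2$, we get
\[
\E\,M(\theta)\ge nA/8.
\]

Next, fix $j$ and condition on all coordinates of $\theta$ except $\theta_j$. If
$c$ is constant on the resulting line of $2k+1$ grid points, then
$\theta_jc_j(\theta)$ has conditional mean zero. Otherwise, its conditional mean
is at most $A$, and at least one point of the line satisfies
$c(\theta)\ne c(\theta+se_j)$. Thus $\E[\theta_jc_j(\theta)]\le(2k+1)Ap_j$, and
\[
\E\ip{\theta}{c(\theta)}\le3kAnp.
\]
Combining these estimates with \eqref{eq:loss} gives
\begin{equation}\label{eq:tradeoff}
\E\,L(\theta,j)\ge\max\Big\{\frac{\zeta p}8,\ \frac A{16}\Big(\frac18-3kp\Big)\Big\}.
\end{equation}

(a) Take $s:=\min\{\delta n,B^{-2}\}$ and $k:=\lceil1/\sqrt s\rceil$. Then
$k\le2/\sqrt s$ and $\sqrt s\le A\le2\sqrt s\le2/B$. If $p\ge1/(48k)$, the first
term in \eqref{eq:tradeoff} is at least $\zeta\sqrt s/768$. Otherwise, the
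second is at least $A/256\ge\zeta\sqrt s/768$. This bound holds for every seed.
Averaging over the seed, we find one pair $(\theta,j)$ whose expected loss is at
least $\zeta\sqrt s/768$. Since $d=\Theta(n)$, this is at least
$c_0\min\{1,\sqrt{d\delta}\}$ for a suitable absolute constant $c_0>0$.

(b) Take $s:=\min\{\delta n,1/B\}$ and $k:=\lfloor2/(Bs)\rfloor$, so that
$1/B\le A\le2/B$. Consider the seed value of probability $p_0$. If $p>0$, some
pair has $L(\theta,j)\ge\zeta/8$ by \eqref{eq:loss}. If $p=0$, some pair has
$L(\theta,j)\ge1/(128B)$ by \eqref{eq:tradeoff}. The loss of this pair is
nonnegative for all other seeds. Its expected loss is therefore at least
$p_0\min\{\zeta/8,1/(128B)\}$, which proves the claim after decreasing $c_0$ if
necessary.
\end{proof}

\end{document}
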